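\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{{\mathbb E}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\renewcommand{\P}{{\mathbb P}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\El}{{\mathcal E}}

\allowdisplaybreaks
\begin{document}

\begin{center}
\large\bf Mutual information between a random population and the eigenvalues of a Gaussian sample covariance matrix
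\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $X$ be an $M\times N$ real Gaussian matrix with $M/N\to\gamma_0\in(0,\infty)$. Let $\Sigma$ be a diagonal matrix with iid entries whose law is supported on an interval $[l,1]$, $l>0$, and has an almost everywhere positive density there. We study the mutual information between $\Sigma$ and the eigenvalues of
$$\Sigma^{1/2}XX^T\Sigma^{1/2}.$$
If $[l,1]$ lies in an explicit planar domain $D$, we prove that it is asymptotic to
$$\frac{(\log N)^2}{8\log R},$$
where $D\setminus[l,1]$ is conformally equivalent to $\{1<|w|<R\}$. Otherwise it is of larger order. For a density comparable to $(1-t)^b$ with $b>1$ there is a phase transition: below a critical value of $\gamma_0$ the mutual information is $N^{(b-1)/(2b)+o(1)}$. The upper bounds rest on an exact identity for the divided differences of the score of the eigenvalue distribution.
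\end{abstract}

\tableofcontents

\section{Background}

Let $X$ be an $M\times N$ matrix with iid centered entries of variance $1/N$, let $\Sigma$ be a positive diagonal matrix, and let $\{\lambda_i\}$ be the eigenvalues of the sample covariance matrix
\begin{align}\label{eq:model}
\Sigma^{1/2}XX^T\Sigma^{1/2}.
\end{align}
Suppose that $M/N\to\gamma_0$ and that the spectral distribution of $\Sigma$ tends to $\nu$. Marchenko and Pastur \cite{MP} found the limiting spectral distribution of \eqref{eq:model}. For deterministic $\Sigma$, Bai and Silverstein \cite{BS} showed that an analytic linear statistic $\sum_if(\lambda_i)$ fluctuates on the scale $1$. Lee and Li \cite{LL} took the entries of $\Sigma$ to be iid with law $\nu$. Under an assumption on the spectral edges, they proved that the fluctuation is then Gaussian on the scale $\sqrt N$. In their proof the leading term is a linear statistic of $\Sigma$ itself. So the sample eigenvalues see not only $\nu$, but also something of the particular population drawn from $\nu$. We ask how much they see.

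Many estimators of the population spectrum are known; see El Karoui \cite{ElK}, Mestre \cite{Mes}, Ledoit and Wolf \cite{LW}, and Kong and Valiant \cite{KV}. An estimator shows that some information is present. To show that there is no more, one has to control the whole joint law of the eigenvalues, including the gaps and the extreme eigenvalues. For Gaussian $X$ this law contains a spherical integral of full rank. Guionnet and Zeitouni \cite{GZ} determined its logarithm up to $o(N^2)$, and finer expansions are known at small coupling \cite{GN}. Onatski, Moreira and Hallin \cite{OMH} found the likelihood ratio for a rank one perturbation of $\Sigma=I$. For a general population, Dobriban \cite{Dob} found the best test for spikes among tests based on linear statistics. The related problem of estimating the spectrum of a quantum state is studied in \cite{BST,FOW}. We know of no earlier result giving even the order of the mutual information $I_N$ between a random population and the sample eigenvalues.

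In this paper $X$ is real Gaussian, and $\nu$ has an almost everywhere positive density on its support $[l,1]$. The Marchenko--Pastur equation defines a domain $D\subset\C$. When $[l,1]\subset D$, we prove
$$I_N=(1+o(1))\frac{(\log N)^2}{8\log R},$$
where $R$ is the conformal modulus of $D\setminus[l,1]$. We also identify what is learned. There is an explicit sequence of linear statistics of $\Sigma$, of which about the first $\log N/(2\log R)$ can be estimated. Given slightly more of them, the sample eigenvalues are asymptotically independent of $\Sigma$.

When $[l,1]\not\subset D$, we prove that $I_N/(\log N)^2\to\infty$. For a density comparable to $(1-t)^b$, $b>1$, this happens exactly when $\gamma_0$ is at most a critical value $\gamma_c$. At the same value, Kwak, Lee and Park \cite{KLP} found that the law of the largest eigenvalue changes from Gaussian to Weibull. We show that $I_N=N^{(b-1)/(2b)+o(1)}$ for $\gamma_0<\gamma_c$.

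We do not expand the spherical integral. Instead we regard the derivative of the log-likelihood in the $i$-th population eigenvalue $\sigma_i$ as the value of a function at the point $\sigma_i$. The divided differences of this function turn out to be conditional expectations of mutually orthogonal random variables. This allows us to continue the function analytically to $D$. Estimators work outside $D$, and so the upper and lower bounds meet.

Several ingredients are borrowed. Our integration by parts is a Schwinger--Dyson equation, as in \cite{GN}. Sums over cycles with distinct indices were used for related problems in \cite{BM,KV}. The domain $D$ is the analog of Biane's domain for free convolution with a semicircle law \cite{Bia}. Estimation by contour integrals follows the idea of \cite{Mes}, and bounding information by covering numbers follows \cite{YB}. The squared logarithm and the conformal modulus arise as they do in the metric entropy of analytic functions \cite{Ero,KT}.

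\section{Model and main results}

We write $\C_+$ for the open upper half-plane, $\TV$ for total variation distance and $d_K$ for Kolmogorov distance. The empirical measure of a vector $\sigma$ is $\mu_\sigma$. The letters $c,C$ denote positive constants independent of $N$, and all estimates are for large $N$.

\begin{definition}\label{def:model}
Throughout the paper we assume the following.
\begin{itemize}
\item $X$ is an $M\times N$ matrix with independent real $\mathcal N(0,1/N)$ entries, and $M/N\to\gamma_0\in(0,\infty)$.
\item $l\in(0,1)$, and $\nu$ is a probability measure on $[l,1]$ whose absolutely continuous part has a positive density almost everywhere on $[l,1]$.
\item $\Sigma=\operatorname{diag}(\sigma)$, where $\sigma=(\sigma_1,\ldots,\sigma_M)$ has iid entries with law $\nu$ and is independent of $X$.
\end{itemize}
\end{definition}

Let $\lambda$ be the vector of ordered eigenvalues of $Q=X^T\Sigma X$. It agrees with the spectrum of \eqref{eq:model} up to $|M-N|$ zeros. For a deterministic $\sigma\in(0,\infty)^M$, let $P_\sigma$ be the law of $\lambda$, and let $\E_\sigma$ be the expectation over $X$. Permuting $\sigma$ does not change $P_\sigma$. The mutual information is
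$$I_N=I(\sigma;\lambda)=\E\,\KL(P_\sigma\,\|\,\E P_\sigma).$$

Put $m_N(z)=\frac1N\Tr(Q-z)^{-1}$. We use the Marchenko--Pastur theorem in the following form \cite{MP,SB}. If $\sigma\in[l,1]^M$ and $\mu_\sigma\to\nu$ weakly, then $m_N\to m_{fc}$ in probability, locally uniformly on $\C_+$. Here $m_{fc}(z)$ is the unique solution $m\in\C_+$ of $z=-\frac1m+\gamma_0\int\frac{t\,d\nu(t)}{1+tm}$.

\begin{definition}
Let
$$z(u)=u+\gamma_0\int\frac{tu}{u-t}\,d\nu(t),\qquad h(u)=\gamma_0\int\frac{t^2}{|u-t|^2}\,d\nu(t)\in(0,\infty],$$
$$D=\{u\in\C:h(u)>1\},\qquad \hat D=[l,1]\cup\{u\in\C:h(u)\ge1\}.$$
\end{definition}

Since $\Im z(u)=(1-h(u))\Im u$, we have
\begin{align}\label{eq:inverse}
z(u)\in\C_+\quad\text{and}\quad m_{fc}(z(u))=-1/u\qquad\text{for }u\in\C_+\setminus\hat D.
\end{align}

For $r>1$, let $\El_r$ be the open region bounded by the ellipse $\{\frac12(w+w^{-1}):|w|=r\}$. We call a domain \emph{admissible} if it is bounded, simply connected, symmetric about $\R$, and contains $[l,1]$.

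\begin{lemma}\label{lem:geometry}
\begin{enumerate}
\item For each admissible $\Omega$ there are a unique $R(\Omega)>1$ and a unique conformal bijection $\Psi_\Omega:\Omega\to\El_{R(\Omega)}$ with $\Psi_\Omega(l)=-1$ and $\Psi_\Omega(1)=1$. It commutes with complex conjugation and maps $[l,1]$ onto $[-1,1]$.
\item If $[l,1]\subset D$, then $D$ is admissible, its closure is $\hat D$, and $\Psi_D^{-1}$ extends conformally to $\El_r$ for some $r>R(D)$.
\item If $[l,1]\not\subset D$, then there are admissible domains $\Omega\supset\hat D$ with $R(\Omega)$ arbitrarily close to $1$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{sec:appendix}. When $[l,1]\subset D$ we write $R=R(D)$ and $\Psi=\Psi_D$. Then $D\setminus[l,1]$ is conformally equivalent to $\{1<|w|<R\}$.

\begin{theorem}\label{thm:main}
Under Definition \ref{def:model},
$$\lim_{N\to\infty}\frac{I_N}{(\log N)^2}=\begin{cases}\dfrac1{8\log R}&\text{if }[l,1]\subset D,\\[2mm] \infty&\text{otherwise.}\end{cases}$$
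\end{theorem}

The next theorem describes which features of the population are visible. It holds for deterministic populations. Let $T_j$ be the Chebyshev polynomials, $T_j(\cos\theta)=\cos j\theta$. For $a\in(0,1)$ and $j\ge1$ put
$$\mathcal P_a=\{\sigma\in[l,1]^M:d_K(\mu_\sigma,\nu)\le M^{-a}\},\qquad Y_j(\sigma)=\sum_{i=1}^MT_j(\Psi(\sigma_i)).$$

\begin{theorem}\label{thm:resolution}
Suppose $[l,1]\subset D$ and $a\in(0,1)$.
\begin{enumerate}
\item For $1<r<R$ and $K>0$ there is $C$ such that, for all $\sigma,\sigma'\in\mathcal P_a$,
\begin{align}\label{eq:resolution}
\TV(P_\sigma,P_{\sigma'})\le C\sum_{j\ge1}r^{-j}|Y_j(\sigma)-Y_j(\sigma')|+N^{-K}.
\end{align}
\item For $r>R$ and $\epsilon>0$ there is an estimator $\hat\sigma=\hat\sigma(\lambda)\in[l,1]^M$ such that
$$\inf_{\sigma\in\mathcal P_a}P_\sigma\big(|Y_j(\hat\sigma)-Y_j(\sigma)|\le N^\epsilon r^j\ \text{ for all }j\ge1\big)\to1.$$
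\end{enumerate}
\end{theorem}

So $Y_j$ is observed with precision about $R^j$. For the iid population it fluctuates on the scale $\sqrt N$, and the two scales meet at $j=n_*:=\frac{\log N}{2\log R}$.

\begin{corollary}\label{cor:threshold}
Suppose $[l,1]\subset D$, and let $\sigma$ be the iid population. For each $\epsilon\in(0,1)$ there is $c>0$ such that:
\begin{enumerate}
\item the statistics $Y_j$ with $j\le(1-\epsilon)n_*$ can all be estimated from $\lambda$ within $N^{1/2-c}$, with probability tending to $1$;
\item for $n=\lceil(1+\epsilon)n_*\rceil$ we have $\E\,\TV\big(P_\sigma,\operatorname{Law}(\lambda\,|\,Y_1,\ldots,Y_n)\big)\le N^{-c}$.
\end{enumerate}
\end{corollary}

We now look at the two classes of measures that serve as examples in \cite{LL}.

\begin{example}
If the density of $\nu$ is bounded below, then $h=\infty$ on $[l,1]$. So the first case of Theorem \ref{thm:main} holds for every $\gamma_0$. The domain $D$ lies between the discs with center $\frac{1+l}2$ and radii $(\gamma_0\int t^2d\nu)^{1/2}\pm\frac{1-l}2$. Hence $R=\frac4{1-l}(\gamma_0\int t^2d\nu)^{1/2}+O(1)$ as $\gamma_0\to\infty$.
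\end{example}

\begin{example}\label{ex:jacobi}
Suppose $\nu$ has a density between $c(1-t)^b$ and $C(1-t)^b$ on $[l,1]$, where $b>1$. Put
$$\gamma_c=\Big(\int\frac{t^2}{(1-t)^2}\,d\nu(t)\Big)^{-1}.$$
Then $h=\infty$ on $[l,1)$ and $h(1)=\gamma_0/\gamma_c$. So $[l,1]\subset D$ if and only if $\gamma_0>\gamma_c$.
\end{example}

\begin{theorem}\label{thm:jacobi}
Let $\nu$ be as in Example \ref{ex:jacobi}.
\begin{enumerate}
\item If $\gamma_0>\gamma_c$, then $I_N=(1+o(1))\frac{(\log N)^2}{8\log R}$.
\item If $\gamma_0=\gamma_c$ and $|\frac MN-\gamma_0|\le N^{-1/2}$, then $I_N/(\log N)^2\to\infty$ and $I_N\le(\log N)^C$.
\item If $\gamma_0<\gamma_c$, then $I_N=N^{\frac{b-1}{2b}+o(1)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item Let $O$ be an independent Haar orthogonal matrix. Given its singular values, the data matrix $O\Sigma^{1/2}X$ is independent of $\sigma$. So when the population eigenvectors are uniformly random and unobserved, $I_N$ is the information about $\sigma$ in all $MN$ entries of the data.
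\item The Gaussian assumption cannot be replaced by moment conditions. If $X_{ij}=\pm N^{-1/2}$, then $\Tr Q=\sum_i\sigma_i$ and $I_N=\infty$.
\item We do not determine the exact order of $I_N$ at $\gamma_0=\gamma_c$.
\end{enumerate}
\end{remark}

Our main tools are the next two propositions. Let $g_i\in\R^N$ be $\sqrt N$ times the $i$-th row of $X$, and put
$$W_i=\frac{g_ig_i^T-I}{\sigma_i},\qquad s_i=\frac12\E_\sigma[\Tr W_i\,|\,\lambda].$$
Differentiating the density of $\sqrt{\sigma_i}\,g_i$ shows that $s_i$ is the score: for every Borel set $B$,
\begin{align}\label{eq:score}
\partial_{\sigma_i}P_\sigma(B)=\E_\sigma[\mathbf 1_{\lambda\in B}\,s_i].
\end{align}
We write $\|\cdot\|_2$ for the norm of the complex space $L^2(P_\sigma)$.

\begin{proposition}\label{prop:identity}
Let $M,N\ge1$ and $\sigma\in(0,\infty)^M$. For a set $A=\{i_1,\ldots,i_k\}$ of $k\ge1$ indices, the random variable
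$$s_A=\frac12\E_\sigma[\Tr(W_{i_1}\cdots W_{i_k})\,|\,\lambda]$$
does not depend on the order of the factors. For distinct $i,j\notin A$, where $A$ may now be empty,
\begin{align}\label{eq:divided}
s_{A\cup\{i\}}-s_{A\cup\{j\}}=(\sigma_i-\sigma_j)\,s_{A\cup\{i,j\}}.
\end{align}
For any complex numbers $c_A$,
\begin{align}\label{eq:bessel}
\Big\|\sum_{A\ne\emptyset}c_As_A\Big\|_2^2\le\sum_{A\ne\emptyset}|c_A|^2\,\frac{N(N+2)\cdots(N+2|A|-2)}{2\,(|A|-1)!\,\prod_{i\in A}\sigma_i^2}.
\end{align}
\end{proposition}

Put $\varepsilon_N=\exp(-\frac12(\log N)^2)$.

\begin{proposition}\label{prop:analytic}
Suppose $[l,1]\subset D$ and $1<r<R$, and let $D_r=\Psi^{-1}(\El_r)$. There are a constant $C$ and a weak neighborhood of $\nu$ with the following property. If $\sigma\in[l/2,2]^M$ and $\mu_\sigma$ lies in this neighborhood, then there is a holomorphic map $S:D_r\to L^2(P_\sigma)$ with
$$\sup_{u\in D_r}\|S(u)\|_2\le C,\qquad \|s_i-S(\sigma_i)\|_2\le C\varepsilon_N\quad\text{whenever }\sigma_i\in D_r.$$
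\end{proposition}

These propositions are proved in Sections \ref{sec:identity} and \ref{sec:analytic}.

\section{Preliminaries}

The lemmas of this section are proved in Appendix \ref{sec:appendix}. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm on $[-1,1]$.

We use some standard facts about Chebyshev polynomials. We have $\int_{-1}^1|T_j'|=2j$, and $|T_j|\le r^j$ on $\El_r$. A holomorphic function on $\El_r$ with values in a Hilbert space and norm at most $B$ has an expansion $\sum_ja_jT_j$ with $\|a_j\|\le2Br^{-j}$. Orthogonality for the arcsine law gives
\begin{align}\label{eq:cheb}
\Big\|c_0+\sum_{j=1}^nc_jT_j\Big\|_\infty^2\ge\frac12\sum_{j=1}^nc_j^2\qquad(c_j\in\R).
\end{align}
We also use the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas}: for a vector $\xi$ of $m$ iid samples from $\varrho$,
\begin{align}\label{eq:dkw}
\P(d_K(\mu_\xi,\varrho)>x)\le2e^{-2mx^2}.
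\end{align}

\begin{definition}
For a probability measure $\varrho$ on $[-1,1]$, let $L_n(\varrho)$ be the smallest $L$ such that $\|f\|_\infty\le L\|f\|_{L^2(\varrho)}$ for all real polynomials $f$ of degree at most $n$. Let
$$\mathcal T_a^m(\varrho)=\{\xi\in[-1,1]^m:d_K(\mu_\xi,\varrho)\le m^{-a}\}.$$
A vector in $\R^m$ is \emph{near} $\mathcal T_a^m(\varrho)$ if it differs from an element of this set by at most $m^{-a/3}$ in each coordinate.
\end{definition}

\begin{lemma}\label{lem:remez}
If the absolutely continuous part of $\varrho$ has an almost everywhere positive density, then $L_n(\varrho)=e^{o(n)}$. If this density is at least $c$, then $L_n(\varrho)\le(n+1)/\sqrt{2c}$.
\end{lemma}

The next lemma joins two configurations by a path on which the first $n$ moments move linearly.

\begin{lemma}\label{lem:path}
For each $a\in(0,1)$ there are $\alpha>0$ and $m_0$ such that the following holds. Suppose
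\begin{align}\label{eq:pathcond}
m\ge m_0,\qquad n\le m^\alpha,\qquad L_n(\varrho)\le m^\alpha.
\end{align}
Then any two nondecreasing vectors in $\mathcal T_a^m(\varrho)$ are joined by a smooth path $\xi(\tau)$, $0\le\tau\le1$, which stays near $\mathcal T_a^m(\varrho)$, satisfies $|\dot\xi_i|\le m$, and makes $\sum_iT_j(\xi_i(\tau))$ an affine function of $\tau$ for every $j\le n$.
\end{lemma}

\begin{lemma}\label{lem:cover}
Let $\mathcal G\subset[l,1]^M$ satisfy $\P(\sigma\notin\mathcal G)\le N^{-2}$. Let $\mathcal N(\delta)$ be the least number of total variation balls of radius $\delta$ that cover $\{P_\sigma:\sigma\in\mathcal G\}$. Then for $\delta\ge N^{-2}$,
$$I_N\le\log\mathcal N(\delta)+2\delta\log\mathcal N(N^{-2})+C.$$
\end{lemma}

Finally we recall some resolvent identities. For $z\in\C_+$ let
$$G=(Q-z)^{-1},\qquad G^{(i)}=\Big(Q-\frac{\sigma_i}Ng_ig_i^T-z\Big)^{-1},\qquad q_i(z)=\frac1Ng_i^TG^{(i)}g_i.$$
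The Sherman--Morrison formula gives
\begin{align}\label{eq:sm}
N(1+zm_N)=\sum_{i=1}^M\frac{\sigma_iq_i}{1+\sigma_iq_i},\qquad \Tr G-\Tr G^{(i)}=-\frac{\sigma_iq_i'}{1+\sigma_iq_i},\qquad|\Tr G-\Tr G^{(i)}|\le\frac1{\Im z}.
\end{align}
For a candidate population $\sigma'\in[l,1]^M$ define the residual
$$\mathcal R_{\sigma'}(z)=N(1+zm_N(z))-\sum_{i=1}^M\frac{\sigma_i'm_N(z)}{1+\sigma_i'm_N(z)}.$$
It depends only on $\sigma'$, $z$ and $\lambda$.

\begin{lemma}\label{lem:residual}
For each compact $\mathcal K\subset\C_+$ we have $\E_\sigma\sup_{\mathcal K}|\mathcal R_\sigma|\le C$, uniformly in $\sigma\in[l,1]^M$.
\end{lemma}

\section{An identity for the scores: proof of Proposition \ref{prop:identity}}\label{sec:identity}

{\bf The divided differences.} Put $y_i=\sqrt{\sigma_i}\,g_i$, so that $Q=\frac1N\sum_iy_iy_i^T$. Let $p(y)$ be the joint density of the $y_i$. Fix $i\ne j$. The rotations
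$$(y_i,y_j)\mapsto(y_i\cos\theta-y_j\sin\theta,\ y_i\sin\theta+y_j\cos\theta)$$
preserve Lebesgue measure, the matrix $Q$ and all the other $y_k$. Their generator is $\mathcal X=y_i\cdot\nabla_{y_j}-y_j\cdot\nabla_{y_i}$. Let $\phi$ be a bounded measurable function of $\lambda$, and let $V$ be a product, possibly empty, of matrices $W_k$ with $k\ne i,j$. Changing variables by the rotation and differentiating at $\theta=0$, we get
$$\int\phi\,\Tr\big(V\,\mathcal X(p\,y_iy_j^T)\big)\,dy=0.$$
Using $y_iy_i^T=\sigma_i(I+\sigma_iW_i)$, we compute
\begin{align*}
\frac{\mathcal X(p\,y_iy_j^T)}p&=y_iy_i^T-y_jy_j^T-\frac{\sigma_i-\sigma_j}{\sigma_i\sigma_j}\,y_iy_i^Ty_jy_j^T\\
&=\sigma_i\sigma_j\big(W_i-W_j-(\sigma_i-\sigma_j)W_iW_j\big).
\end{align*}
Therefore
\begin{align}\label{eq:recursion}
\E_\sigma[\Tr(VW_i)-\Tr(VW_j)\,|\,\lambda]=(\sigma_i-\sigma_j)\,\E_\sigma[\Tr(VW_iW_j)\,|\,\lambda].
\end{align}

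Suppose the $\sigma_i$ are distinct. Then \eqref{eq:recursion} is the recursion for divided differences. By induction, $\frac12\E_\sigma[\Tr(W_{i_1}\cdots W_{i_k})|\lambda]$ is the divided difference of the values $s_{i_1},\ldots,s_{i_k}$ at the nodes $\sigma_{i_1},\ldots,\sigma_{i_k}$. In particular it is symmetric in the indices. The symmetry extends to all $\sigma$, because $\E_\sigma[\phi\Tr(W_{i_1}\cdots W_{i_k})]$ is continuous in $\sigma$. Now \eqref{eq:recursion} gives \eqref{eq:divided}.

\medskip
{\bf The norm bound.} Let $Z_A$ be the average of $\Tr(W_{i_1}\cdots W_{i_k})$ over all orderings of $A$. Then $s_A=\frac12\E_\sigma[Z_A|\lambda]$. The $W_i$ are independent and centered, so the $Z_A$ are mutually orthogonal. Since conditional expectation is a contraction, it suffices to prove
\begin{align}\label{eq:ZA}
\E_\sigma Z_A^2\le\frac{2\,N(N+2)\cdots(N+2k-2)}{(k-1)!\,\prod_{i\in A}\sigma_i^2},\qquad k=|A|.
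\end{align}

Each matrix $W_i$, $i\in A$, has two index slots. A perfect matching $\mathfrak a$ of the $2k$ slots defines a number $W^{\mathfrak a}$: set matched indices equal in the product of the entries, and sum over them. Let $\mathcal H$ be the set of matchings that link the $k$ matrices into a single cycle. Then $|\mathcal H|=2^{k-1}(k-1)!$. As the $W_i$ are symmetric, $Z_A=|\mathcal H|^{-1}\sum_{\mathfrak a\in\mathcal H}W^{\mathfrak a}$. Moreover
$$\E_\sigma[(W_i)_{ab}(W_i)_{cd}]=\sigma_i^{-2}(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}).$$
The second term exchanges the two slots of $W_i$, and each of the $2^k$ combinations of such exchanges permutes $\mathcal H$. Hence
$$\E_\sigma Z_A^2\,\prod_{i\in A}\sigma_i^2=\frac{2^k}{|\mathcal H|^2}\sum_{\mathfrak a,\mathfrak b\in\mathcal H}N^{c(\mathfrak a,\mathfrak b)},$$
where $c(\mathfrak a,\mathfrak b)$ is the number of cycles of $\mathfrak a\cup\mathfrak b$. For fixed $\mathfrak a$, Wick's formula shows that the sum of $N^{c(\mathfrak a,\mathfrak b)}$ over \emph{all} perfect matchings $\mathfrak b$ is $\E|g_1|^{2k}=N(N+2)\cdots(N+2k-2)$. Since $2^k/|\mathcal H|=2/(k-1)!$, this proves \eqref{eq:ZA}. \qed

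\section{Analytic continuation of the score: proof of Proposition \ref{prop:analytic}}\label{sec:analytic}

In this section $\sigma\in[l/2,2]^M$. We interpolate the scores at a random set of nodes and average the interpolating polynomial.

\begin{definition}
Let $N^{-2/5}\le\delta\le\frac12$ and $x_*=\delta^{-1}(\log N)^2$. A probability vector $w\in\R^M$ is \emph{$\delta$-good} at $u\in\C$ if $x_*w_j\le1$ for all $j$ and
\begin{align}\label{eq:good}
N\sum_{j=1}^Me^{2x_*w_j}\,w_j^2\,\frac{|u-\sigma_j|^2}{\sigma_j^2}\le(1-\delta)^2.
\end{align}
\end{definition}

The vectors that are $\delta$-good at $u$ form a convex set. We will construct them as follows. Take numbers $\varphi_j\ge0$, not all zero, and put
\begin{align}\label{eq:weights}
H=\frac1N\sum_j\varphi_j,\qquad w_j=\frac{\varphi_j}{NH},\qquad\text{where}\quad\varphi_j|u-\sigma_j|^2\le\sigma_j^2\ \text{ for all }j.
\end{align}
Since $e^{2p}\le1+7p$ on $[0,1]$, this $w$ is $\delta$-good at $u$ provided that
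\begin{align}\label{eq:criterion}
x_*\max_jw_j\le1\qquad\text{and}\qquad\frac{1+7x_*|w|^2}H\le(1-\delta)^2.
\end{align}
The largest $H$ allowed by \eqref{eq:weights} is the empirical version of $h(u)$. This is how the condition $h(u)>1$ enters.

\begin{lemma}\label{lem:newton}
Given $\sigma$ and $\delta$, one can attach to each probability vector $w$ a polynomial $F^w$ with coefficients in $L^2(P_\sigma)$ so that the following holds, with $C$ depending only on $l$.
\begin{enumerate}
\item If $w$ is $\delta$-good at $u$, then $\|F^w(u)\|_2\le C\sqrt N\,|w|\,\delta^{-3/2}$.
\item If $w$ and $w'$ are $\delta$-good at $u$, then $\|F^w(u)-F^{w'}(u)\|_2\le\varepsilon_N$.
\item If $w$ is $\delta$-good at $\sigma_i$, then $\|F^w(\sigma_i)-s_i\|_2\le\varepsilon_N$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $A=\{i_1,\ldots,i_k\}$ define the Newton polynomial
$$\Pi_A(u)=\sum_{q=1}^ks_{\{i_1,\ldots,i_q\}}\prod_{q'<q}(u-\sigma_{i_{q'}}),\qquad\Pi_\emptyset=0.$$
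By \eqref{eq:divided}, exchanging two neighboring indices does not change $\Pi_A$. So $\Pi_A$ does not depend on the ordering. Placing $i$ first or last gives
\begin{align}\label{eq:newton}
\Pi_A(\sigma_i)=s_i\quad(i\in A),\qquad\Pi_{A\cup\{i\}}(u)-\Pi_A(u)=s_{A\cup\{i\}}\prod_{j\in A}(u-\sigma_j)\quad(i\notin A).
\end{align}
For $p\in\R^M$ put
$$F_p(u)=\sum_A\Pi_A(u)\prod_{j\in A}p_j\prod_{j\notin A}(1-p_j),\qquad F^w=F_{x_*w}.$$
By \eqref{eq:newton}, the derivative of $F_p$ with respect to $p$ in a direction $v\in\R^M$ is
$$\partial_vF_p(u)=\sum_{B\ne\emptyset}c_Bs_B,\qquad c_B=\sum_{i\in B}v_i\prod_{j\in B\setminus\{i\}}p_j(u-\sigma_j)\prod_{j\notin B}(1-p_j).$$

Take $p=xw$, where $0\le x\le x_*$ and $w$ is $\delta$-good at $u$. For $i\in B$ we have $\prod_{j\notin B}(1-p_j)\le e^{1-x}\prod_{j\in B\setminus\{i\}}e^{p_j}$. So the Cauchy--Schwarz inequality gives
$$|c_B|^2\le|B|\,e^{2-2x}\sum_{i\in B}v_i^2\prod_{j\in B\setminus\{i\}}e^{2p_j}p_j^2|u-\sigma_j|^2.$$
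Put $\theta=(1-\delta)x$. By \eqref{eq:good}, the numbers $e^{2p_j}p_j^2|u-\sigma_j|^2/\sigma_j^2$ have sum at most $\theta^2/N$. Their $k$-th elementary symmetric function is therefore at most $(\theta^2/N)^k/k!$. Applying \eqref{eq:bessel} and collecting the terms with $|B|=k+1$, we get
\begin{align*}
\|\partial_vF_p(u)\|_2^2&\le CN|v|^2e^{-2x}\sum_{k\ge0}\frac{(k+1)\theta^k}{k!}\cdot\frac{\theta^k}{k!}\prod_{q=1}^k\Big(1+\frac{2q}N\Big)\\
&\le CN|v|^2e^{-2x}\cdot(1+\theta)e^\theta\cdot\Big(1-\frac{2\theta}N\Big)^{-N/2-1}.
\end{align*}
In the last step we bounded a sum of products by the product of the two sums. Since $\theta\le x_*\le\sqrt N$, the last factor is at most $Ce^\theta$. Thus
\begin{align}\label{eq:derivative}
\|\partial_vF_p(u)\|_2\le C\sqrt N\,|v|\,\sqrt{1+x}\;e^{-\delta x}.
\end{align}

For the first claim, integrate \eqref{eq:derivative} over $x\in[0,x_*]$ with $v=w$, and use $F_0=0$. For the second, integrate it along the segment from $x_*w$ to $x_*w'$, and use $\delta x_*=(\log N)^2$. For the third, note that $F_p(\sigma_i)$ is affine in $p_i$, and that it equals $s_i$ when $p_i=1$ by \eqref{eq:new ton}. Hence $s_i-F_p(\sigma_i)=(1-p_i)\partial_{p_i}F_p(\sigma_i)$, and \eqref{eq:derivative} applies again.
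\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:analytic}]
Let $u_0\in\overline{D_r}\subset D$. By monotone convergence there is $\tau>0$ such that the continuous function $\varphi(t)=t^2/(|u_0-t|^2+\tau)$ satisfies $\gamma_0\int\varphi\,d\nu>1$. The numbers $\varphi_j=\varphi(\sigma_j)$ satisfy the constraint in \eqref{eq:weights} for all $u$ in a fixed small disc around $u_0$. If $\mu_\sigma$ is close enough to $\nu$, then $H\ge1+c$ and $w_j\le C/N$. So \eqref{eq:criterion} holds with a constant $\delta$.

Cover $\overline{D_r}$ by finitely many such discs, with weights $w^{(k)}$ and a common $\delta$. Let $(\chi_k)$ be a smooth partition of unity near $\overline{D_r}$, subordinate to these discs, and put $F=\sum_k\chi_kF^{w^{(k)}}$. Lemma \ref{lem:newton} gives $\|F\|_2\le C$ on $D_r$, and $\|F(\sigma_i)-s_i\|_2\le\varepsilon_N$ for $\sigma_i\in D_r$. At a point of $D_r$ in the disc numbered $k'$,
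$$\|\bar\partial F\|_2=\Big\|\sum_k(\bar\partial\chi_k)\big(F^{w^{(k)}}-F^{w^{(k')}}\big)\Big\|_2\le C\varepsilon_N.$$
Therefore
$$S(u)=F(u)-\frac1\pi\int_{D_r}\frac{\bar\partial F(u')}{u-u'}\,d^2u'$$
is holomorphic on $D_r$, and $\|S-F\|_2\le C\varepsilon_N$ there.
\end{proof}

\section{The resolution of the sample spectrum: proof of Theorem \ref{thm:resolution}}\label{sec:resolution}

We first pass from scores to total variation. In the next lemma only some of the coordinates move, as will be needed in Section \ref{sec:jacobi}.

\begin{lemma}\label{lem:tv}
Fix $a\in(0,1)$, $r>1$ and $K>0$. Let $n=\lceil C_1\log N\rceil$ with $C_1=C_1(r,K)$ large, and suppose \eqref{eq:pathcond} holds. Define $\sigma(\xi)$ by setting $\sigma_i=\psi(\xi_i)$ on a set of $m$ indices and keeping the other coordinates fixed, where $\psi$ is smooth and positive.

Suppose that for every $\xi$ near $\mathcal T_a^m(\varrho)$ there is a holomorphic map $\tilde S:\El_r\to L^2(P_{\sigma(\xi)})$ with
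$$\sup_{\El_r}\|\tilde S\|_2\le B\le N^2,\qquad\|\psi'(\xi_i)s_i-\tilde S(\xi_i)\|_2\le C\varepsilon_N\quad\text{for these $m$ indices}.$$
Then for all $\xi,\xi'\in\mathcal T_a^m(\varrho)$,
$$\TV(P_{\sigma(\xi)},P_{\sigma(\xi')})\le CB\sum_{j=1}^nr^{-j}|\Delta_j|+N^{-K},\qquad\Delta_j=\sum_i\big(T_j(\xi_i')-T_j(\xi_i)\big).$$
\end{lemma}

\begin{proof}
We may assume that $\xi$ and $\xi'$ are nondecreasing. Join them by the path of Lemma \ref{lem:path}. By \eqref{eq:score}, the total variation distance is at most $\int_0^1\|\sum_i\dot\xi_i\psi'(\xi_i)s_i\|_2\,d\tau$.

Fix $\tau$. Expanding an antiderivative of $\tilde S$ in Chebyshev polynomials gives $\tilde S=\sum_{j\ge1}a_jT_j'$ with $\|a_j\|_2\le CBr^{-j}$. By Cauchy's estimate, $|T_j'|\le Cr^{j/2}$ in a fixed neighborhood of $[-1,1]$. Hence
$$\Big\|\psi'(\xi_i)s_i-\sum_{j=1}^na_jT_j'(\xi_i)\Big\|_2\le C\varepsilon_N+CN^2r^{-n/2}\le N^{-K-3}.$$
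Multiply by $\dot\xi_i$ and sum over $i$. The claim follows, since $\sum_i|\dot\xi_i|\le M^2$ and $\sum_i\dot\xi_iT_j'(\xi_i)=\Delta_j$ for $j\le n$.
\end{proof}

The estimator comes from the next proposition, which does not assume $[l,1]\subset D$.

\begin{proposition}\label{prop:estimator}
Let $\Omega\supset\hat D$ be admissible, $a\in(0,1)$ and $\epsilon\in(0,1)$. There is an estimator $\hat\sigma(\lambda)\in[l,1]^M$ such that, with $P_\sigma$-probability tending to $1$ uniformly in $\sigma\in\mathcal P_a$,
$$\Big|\sum_if(\hat\sigma_i)-\sum_if(\sigma_i)\Big|\le N^\epsilon\sup_\Omega|f|\qquad\text{for all holomorphic }f\text{ on }\Omega.$$
\end{proposition}

\begin{proof}
Choose $r_1<r_2<R(\Omega)$ with $\Psi_\Omega(\hat D)\subset\El_{r_1}$, and let $\Gamma_k=\Psi_\Omega^{-1}(\partial\El_{r_k})$. The analytic Jordan curve $\Gamma_1$ surrounds $\hat D$ and meets $\R$ in two points. Fix $\delta>0$ so small that, in the exterior of $\Gamma_1$, the harmonic measure of $\Gamma_1\cap\{|\Im u|<\delta\}$ is at most $\epsilon/4$ at every point of $\Gamma_2$. Let $\Gamma^+=\Gamma_1\cap\{\Im u\ge\delta\}$, and let $\mathcal K$ be a compact neighborhood of $\Gamma^+$ in $\C_+\setminus\hat D$.

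Let $\hat\sigma$ be a measurable choice of minimizer of $\sup_{z(\mathcal K)}|\mathcal R_{\sigma'}|$ over $\sigma'\in[l,1]^M$. Put
$$\Delta(u)=\sum_i\frac1{u-\hat\sigma_i}-\sum_i\frac1{u-\sigma_i}.$$
By the Marchenko--Pastur theorem and \eqref{eq:inverse}, the map $u\mapsto-1/m_N(z(u))$ converges in probability to the identity, uniformly on $\mathcal K$. This holds along every sequence $\sigma\in\mathcal P_a$. By Rouch\'e's theorem, with probability tending to $1$, each $u\in\Gamma^+$ equals $-1/m_N(z)$ for some $z\in z(\mathcal K)$. For this $z$,
$$|u\Delta(u)|=|\mathcal R_{\hat\sigma}(z)-\mathcal R_\sigma(z)|\le2\sup_{z(\mathcal K)}|\mathcal R_\sigma|.$$
By Lemma \ref{lem:residual}, with probability tending to $1$ we have $|\Delta|\le N^{\epsilon/4}$ on $\Gamma^+$ and on its mirror image.

On the rest of $\Gamma_1$ we have $|\Delta|\le CN$. The function $\Delta$ is holomorphic outside $[l,1]$ and vanishes at infinity. So the two-constants theorem gives $|\Delta|\le CN^{\epsilon/2}$ on $\Gamma_2$. Now integrate $f\Delta$ over $\Gamma_2$.
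\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:resolution}]
For the first part, apply Lemma \ref{lem:tv} with $m=M$, $\psi=\Psi^{-1}$, and $\varrho$ the image of $\nu$ under $\Psi$. By Lemma \ref{lem:remez}, $L_n(\varrho)=N^{o(1)}$, so \eqref{eq:pathcond} holds. For $\xi$ near $\mathcal T_a^M(\varrho)$ the measures $\mu_{\sigma(\xi)}$ converge weakly to $\nu$, uniformly in $\xi$. So Proposition \ref{prop:analytic} applies, and we can take $\tilde S=\psi'\cdot(S\circ\psi)$ and $B=C$.

For the second part we may assume that $r$ is close to $R$. By Lemma \ref{lem:geometry}, $\Omega=\Psi^{-1}(\El_r)$ is then admissible and contains $\hat D$. Apply Proposition \ref{prop:estimator} to $f=T_j\circ\Psi$.
\end{proof}

Integration by parts shows that, for $\sigma\in\mathcal P_a$,
\begin{align}\label{eq:range}
\Big|Y_j(\sigma)-M\int T_j\circ\Psi\,d\nu\Big|\le2jM^{1-a}.
\end{align}
By \eqref{eq:dkw}, for $a<\frac12$ the iid population lies in $\mathcal P_a$ with probability at least $1-N^{-2}$.

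\begin{proof}[Proof of Corollary \ref{cor:threshold}]
Since $R^{n_*}=\sqrt N$, the first claim follows from the second part of Theorem \ref{thm:resolution}. For the second claim, let $\sigma'$ be a conditionally independent copy of $\sigma$ given $Y_1,\ldots,Y_n$. By convexity it suffices to bound $\E\,\TV(P_\sigma,P_{\sigma'})$. By \eqref{eq:resolution} and \eqref{eq:range}, this is at most $CnM^{1-a}r^{-n}+3N^{-2}$. Take $a$ close to $\frac12$ and $r$ close to $R$.
\end{proof}

\section{Proof of the main theorem}

{\bf The upper bound.} Suppose $[l,1]\subset D$. Fix $a<\frac12$ and $1<r_1<r<R$. We apply Lemma \ref{lem:cover} with $\mathcal G=\mathcal P_a$.

Let $N^{-2}\le\delta\le1$. For each $j$, cut the range of $Y_j$ given by \eqref{eq:range} into intervals of length at most $c\delta r_1^j$. Suppose $Y_j(\sigma)$ and $Y_j(\sigma')$ lie in the same interval for every $j$. If $c$ is small, then \eqref{eq:resolution} with $K=3$ gives $\TV(P_\sigma,P_{\sigma'})\le\delta$. Hence
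$$\log\mathcal N(\delta)\le\sum_{j\ge1}\log\Big\lceil\frac{4jM^{1-a}}{c\delta r_1^j}\Big\rceil=\frac{\big(\log(M^{1-a}/\delta)\big)^2}{2\log r_1}+O(\log N\log\log N),$$
because only $O(\log N)$ terms are nonzero. In particular $\log\mathcal N(N^{-2})=O((\log N)^2)$. Lemma \ref{lem:cover} with $\delta=1/\log N$ now gives
$$\limsup_{N\to\infty}\frac{I_N}{(\log N)^2}\le\frac{(1-a)^2}{2\log r_1}.$$
Letting $a\uparrow\frac12$ and $r_1\uparrow R$ gives the upper bound $1/(8\log R)$.

\medskip
{\bf The lower bound.} Let $\Omega\supset\hat D$ be admissible, and put $r=R(\Omega)$. By the last two parts of Lemma \ref{lem:geometry}, both cases of the theorem will follow from
\begin{align}\label{eq:lower}
\liminf_{N\to\infty}\frac{I_N}{(\log N)^2}\ge\frac1{8\log r}.
\end{align}
For this argument, define $Y_j$ with $\Psi_\Omega$ in place of $\Psi$, and let $\varrho$ be the image of $\nu$ under $\Psi_\Omega$. Put
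$$n=\Big\lfloor\frac{\log N}{2\log r}\Big\rfloor,\qquad Y=(Y_1,\ldots,Y_n),\qquad L=L_n(\varrho)=N^{o(1)}.$$

We first bound the probability that $Y$ lies in a given cube, by Esseen's Fourier method. For $\omega\in[-\frac1n,\frac1n]^n$, the polynomial $f_\omega=\sum_j\omega_jT_j$ is bounded by $1$ on $[-1,1]$. By \eqref{eq:cheb}, its variance under $\varrho$ is at least $|\omega|^2/(2L^2)$. Since $\cos x\le1-x^2/4$ for $|x|\le2$,
$$\Big|\int e^{\ii f_\omega}d\varrho\Big|^2=\iint\cos\big(f_\omega(\xi)-f_\omega(\xi')\big)\,d\varrho(\xi)\,d\varrho(\xi')\le\exp\Big(-\frac{|\omega|^2}{4L^2}\Big).$$
The nonnegative function
$$\prod_{j=1}^n\Big(\frac{\sin(y_j/2n)}{y_j/2n}\Big)^2=\int e^{\ii\omega\cdot y}\prod_{j=1}^nn(1-n|\omega_j|)^+\,d\omega$$
is at least $\frac12$ for $y\in[-1,1]^n$. Therefore, for every $y\in\R^n$,
\begin{align}\label{eq:smallball}
\P\big(Y\in y+[-1,1]^n\big)\le2n^n\int_{\R^n}\exp\Big(-\frac{M|\omega|^2}{8L^2}\Big)d\omega\le\Big(\frac{CnL}{\sqrt N}\Big)^n.
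\end{align}

Let $\hat\sigma$ be the estimator of Proposition \ref{prop:estimator} with $a=\frac14$, and consider the set
$$\mathcal A=\big\{(\sigma,\lambda):|Y_j(\hat\sigma(\lambda))-Y_j(\sigma)|\le N^\epsilon r^j\text{ for all }j\le n\big\}.$$
Its probability $p_1$ under the joint law of $(\sigma,\lambda)$ tends to $1$. Let $p_0$ be its probability under the product of the marginal laws. We condition on $\lambda$, cover the resulting box by cubes, and use \eqref{eq:smallball}. This gives $p_0\le(CnL/\sqrt N)^n\prod_{j\le n}\lceil N^\epsilon r^j\rceil$. Thus
$$\log\frac1{p_0}\ge\Big(\frac12-\epsilon\Big)n\log N-\frac{n^2}2\log r-o\big((\log N)^2\big)=\frac{1-4\epsilon-o(1)}{8\log r}(\log N)^2.$$
The data processing inequality, applied to the indicator of $\mathcal A$, gives $I_N\ge p_1\log(1/p_0)-\log2$. Letting $\epsilon\downarrow0$ proves \eqref{eq:lower} and Theorem \ref{thm:main}. \qed

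\section{Proof of Theorem \ref{thm:jacobi}}\label{sec:jacobi}

The first part, and the divergence in the second part, follow from Theorem \ref{thm:main} and Example \ref{ex:jacobi}. It remains to prove the upper bounds for $\gamma_0\le\gamma_c$ and the lower bound for $\gamma_0<\gamma_c$.

\subsection*{The upper bounds}

Put $\beta=b$ if $\gamma_0<\gamma_c$, and $\beta=1$ if $\gamma_0=\gamma_c$. For a large constant $C_0$ let
$$\Lambda=(\log N)^{C_0},\qquad\kappa_0=(\Lambda/N)^{1/(b+\beta)}.$$
Both upper bounds follow from
\begin{align}\label{eq:jacobiupper}
I_N\le\kappa_0^{1-\beta}(\log N)^C.
\end{align}

{\bf Division into cells.} Divide $[l,1]$ into the shells $\{\kappa/2<1-t\le\kappa\}$, where $\kappa=2^{-k}(1-l)\ge\kappa_0$, and a remaining interval $J_0$ containing $1$. Divide the shell of scale $\kappa$ into cells of equal length $\ell\in[\frac12c_1\kappa^\beta,c_1\kappa^\beta]$, where $c_1$ is a small constant. There are at most $C\kappa_0^{1-\beta}\log N$ cells. The number $m_J$ of $\sigma_i$ in a cell $J$ has mean of order $N\kappa^b\ell\ge c\Lambda$. The number in $J_0$ has mean of order $\Lambda\kappa_0^{1-\beta}$.

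Let $\psi_J$ be the increasing affine map of $[-1,1]$ onto $\bar J$, and let $\varrho_J$ be the image of $\nu(\cdot\,|J)$ under $\psi_J^{-1}$. The densities of the $\varrho_J$ are uniformly bounded below. Let $\mathcal G$ be the set of populations for which:
\begin{itemize}
\item the number of points in each cell and in $J_0$ is within a factor $2$ of its mean;
\item for each cell $J$, the rescaled points $\psi_J^{-1}(\sigma_i)$, $\sigma_i\in J$, form a vector in $\mathcal T^{m_J}_{1/4}(\varrho_J)$;
\item if $\beta=1$, inequality \eqref{eq:far} below holds for every shell.
\end{itemize}
By Chernoff's bound and \eqref{eq:dkw}, the first two conditions fail with probability at most $N^{-3}$.

\medskip
{\bf Good weights for a cell.} Let $\sigma\in\mathcal G$ and fix a cell $J$. Allow its points to move in $\psi_J([-2,2])$, and keep the points to the left of $J$ fixed. We construct a weight vector that is $\delta$-good at every $u\in\psi_J(\El_2)$. For the points of $J$ we have $|u-\sigma_j|\le2\ell$ and $\sigma_j\ge l/2$. So we may take $\varphi_j=l^2/(16\ell^2)$ for them in \eqref{eq:weights}. They contribute at least
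\begin{align}\label{eq:near}
\frac{m_Jl^2}{16N\ell^2}\ge\frac{c\,\kappa^{b-\beta}}{c_1}
\end{align}
to $H$, with $c$ independent of $c_1$.

If $\beta=b$, set all other $\varphi_j$ equal to $0$. Then $H\ge8$ for small $c_1$, and $|w|^2=\max_jw_j=1/m_J$. So \eqref{eq:criterion} holds with $\delta=\frac12$.

If $\beta=1$, give the other points the weights $\varphi_j=\varphi^\kappa(\sigma_j)$, where
$$\varphi^\kappa(t)=\frac{t^2}{(1-t-\kappa/4)^2}\,\mathbf 1_{1-t>2\kappa}.$$
This is allowed, since $|u-t|\le1-t-\kappa/4$ when $1-t>2\kappa$. Put $\vartheta=\kappa+\kappa^{b-1}$. From $N\kappa^{b+1}\ge\Lambda$ we get
\begin{align}\label{eq:scales}
\frac1{N\kappa^2}\le\frac\vartheta\Lambda,\qquad\frac{1+\kappa^{b-3}}N\le\frac{\vartheta^2}\Lambda,\qquad N^{-1/3}\le\vartheta\le2.
\end{align}
By the definition of $\gamma_c$, the sum $\frac1N\sum_j\varphi^\kappa(\sigma_j)$ has mean at least $1+\frac\kappa2-C\kappa^{b-1}-CN^{-1/2}$. By \eqref{eq:scales}, its terms are at most $C\vartheta/\Lambda$, its variance is at most $C\vartheta^2\Lambda^{-1}\log N$, and $N^{-1/2}=o(\vartheta)$. So Bernstein's inequality shows that
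\begin{align}\label{eq:far}
\frac1N\sum_j\varphi^\kappa(\sigma_j)\ge1+\frac\kappa4-C\kappa^{b-1}
\end{align}
fails with probability at most $N^{-3}$. Here $C$ is independent of $c_1$.

For small $c_1$, \eqref{eq:near} and \eqref{eq:far} give $H\ge1+\vartheta/4$. The bounds on the cell counts and \eqref{eq:scales} give $\max_jw_j\le C\vartheta/\Lambda$ and $|w|^2\le C\vartheta^2\Lambda^{-1}\log N$. With $\delta=\vartheta/20$ we have $x_*\max_jw_j=o(1)$ and $x_*|w|^2=o(\vartheta)$. So \eqref{eq:criterion} holds.

In both cases $\P(\sigma\notin\mathcal G)\le N^{-2}$. By Lemma \ref{lem:newton}, the map $\tilde S=\psi_J'\cdot(F^w\circ\psi_J)$ satisfies the hypothesis of Lemma \ref{lem:tv} with $r=2$ and $B=N^2$. We take $a=\frac14$ and $K=5$ there, so that $n=O(\log N)$. By Lemma \ref{lem:remez}, condition \eqref{eq:pathcond} holds when $C_0$ is large.

\medskip
{\bf The covering.} For $\sigma\in\mathcal G$, record all the counts $m_J$. Also record, to precision $N^{-10}$, the sums $\sum_{\sigma_i\in J}T_j(\psi_J^{-1}(\sigma_i))$ for $j\le n$ and the ordered points in $J_0$. The logarithm of the number of possible records is at most $\kappa_0^{1-\beta}(\log N)^C$.

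Suppose $\sigma,\sigma'\in\mathcal G$ have the same record. Change $\sigma$ into $\sigma'$ one cell at a time, from right to left, so that the points to the left of the current cell are still those of $\sigma$. By Lemma \ref{lem:tv}, each cell costs at most $2N^{-5}$ in total variation. Moving the points of $J_0$ linearly costs at most $CM\sqrt N\,N^{-10}$, by \eqref{eq:score} and the bound $\|s_i\|_2\le C\sqrt N$ from \eqref{eq:bessel}. Thus $\TV(P_\sigma,P_{\sigma'})\le N^{-2}$. Lemma \ref{lem:cover} with $\delta=N^{-2}$ gives \eqref{eq:jacobiupper}.

\subsection*{The lower bound}

Suppose $\gamma_0<\gamma_c$. We show that a single population eigenvalue near the edge leaves a detectable trace in $\lambda$. In this part, $h$ and $z(u)$ are defined with $M/N$ in place of $\gamma_0$. Fix a small $\epsilon>0$ and a large $y_0$, and put
$$\kappa=N^{-\frac1{2b}},\qquad\eta=N^{-\frac12+\epsilon}\le\kappa,\qquad\mathcal U=\{u:|\Re u-1|\le2\kappa,\ \eta/2\le\Im u\le y_0\}.$$
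Let $u\in\mathcal U$ and fix $A>2$. The region $1-t\ge A\kappa$ contributes at most $(1-2/A)^{-2}M/(N\gamma_c)$ to $h(u)$. The rest contributes at most $C(A\kappa)^b/\eta=o(1)$. Taking $A$ large, we find $c_0>0$, independent of $y_0$, such that on $\mathcal U$
\begin{align}\label{eq:stable}
h(u)\le1-3c_0,\qquad\Im z(u)\ge3c_0\Im u,\qquad3c_0\le|z'(u)|\le2.
\end{align}

We write $\zeta\prec\zeta'$ if, for all $\epsilon',K>0$, with probability at least $1-N^{-K}$ we have $|\zeta|\le N^{\epsilon'}\zeta'$ for all $u\in\mathcal U$. The next lemma is a weak local law of the kind used in \cite{KLP}.

\begin{lemma}\label{lem:local}
We have $m_N(z(u))+1/u\prec N^{-1/2}$ and $q_1(z(u))+1/u\prec N^{-1/2}$.
\end{lemma}

\begin{proof}
Write $y=\Im u$ and $z=z(u)$. Let $\hat h$ and $\hat z$ be defined like $h$ and $z(\cdot)$, with $\mu_\sigma$ in place of $\nu$. The summands of $\hat h(u)$ are at most $4N^{-2\epsilon}$. The summands of $\hat z(u)$ are $O(N^{-1/2})$ and have total variance $O(1/N)$, by \eqref{eq:stable}. So Bernstein's inequality gives $\hat z(u)-z\prec N^{-1/2}$. It also gives $\hat h\le1-2c_0$ on $\mathcal U$ with probability at least $1-N^{-K}$. Concentration of Gaussian quadratic forms and \eqref{eq:sm} give
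\begin{align}\label{eq:quadratic}
\max_i|q_i(z)-m_N(z)|\prec\Big(\frac{\Im m_N(z)}{Ny}\Big)^{1/2}+\frac1{Ny}.
\end{align}
These bounds are made simultaneous in $u$ by a union bound over a lattice of polynomially small mesh.

Put $u_N=-1/m_N(z)$ and $u^{(i)}=-1/q_i(z)$, and suppose that
\begin{align}\label{eq:bootstrap}
|u_N-u|\le c_0y.
\end{align}
Then $|u_N|$ is of order $1$ and $\Im m_N\le Cy$. So \eqref{eq:quadratic} gives $u^{(i)}-u_N\prec N^{-1/2}$. In particular $|u^{(i)}-\sigma_i|$ and $|u_N-\sigma_i|$ are both comparable to $|u-\sigma_i|$. The first identity in \eqref{eq:sm} reads
$$z=u_N+\frac1N\sum_i\frac{\sigma_iu_N}{u^{(i)}-\sigma_i}.$$
Since $\hat h(u)\le1$, it follows that $z-\hat z(u_N)\prec N^{-1/2}$. On the other hand,
$$|\hat z(u_N)-\hat z(u)|=|u_N-u|\,\Big|1-\frac1N\sum_i\frac{\sigma_i^2}{(u-\sigma_i)(u_N-\sigma_i)}\Big|\ge|u_N-u|\Big(1-\frac{1-2c_0}{1-c_0}\Big).$$
So \eqref{eq:bootstrap} improves to $u_N-u\prec N^{-1/2}$, which is much smaller than $c_0y$.

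With overwhelming probability $\|Q\|\le C$. Then at $y=y_0$, both $|u_N-z|$ and $|z-u|$ are bounded independently of $y_0$. So \eqref{eq:bootstrap} holds there if $y_0$ is large. By continuity in $y$, it holds on all of $\mathcal U$. This proves the lemma.
\end{proof}

Fix $t\in[1-\kappa,1]$, put $u=t+\ii\eta$ and $z=z(u)$, and consider the statistic $U=\eta(\Tr G(z)+N/u)$. By \eqref{eq:sm},
$$U=U_0-\Theta(\sigma_1),\qquad U_0=\eta\big(\Tr G^{(1)}(z)+N/u\big),\qquad\Theta(v)=\frac{\eta\,v\,q_1'(z)}{1+vq_1(z)}.$$
The variable $U_0$ and the function $\Theta$ are independent of $\sigma_1$. We always have $|\Theta|\le C$ on $[l,1]$ and $|U_0|\le CN$. By Lemma \ref{lem:local}, $|U_0|\le N^{2\epsilon}$ with probability at least $1-N^{-3}$.

Apply Cauchy's estimate to $u'\mapsto q_1(z(u'))+1/u'$ on the disc $|u'-u|\le\eta/2$. With probability tending to $1$, it gives $z'(u)q_1'(z)=u^{-2}+o(1)$. Hence
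$$\Theta(v)=(1+o(1))\,\frac{\eta\,v}{z'(u)\,u\,(u-v)}\qquad\text{uniformly in }v\in[l,1].$$
By \eqref{eq:stable}, the deterministic fraction has modulus at least $c$ at $v=t$, while its modulus has $\nu$-average $O(\eta)$. Therefore $|\E[U\,|\,\sigma_1=t]-\E U|\ge c$, uniformly in $t$. Truncating $U$ at the level $2N^{2\epsilon}$, we conclude that
$$\TV\big(\operatorname{Law}(\lambda\,|\,\sigma_1=t),\operatorname{Law}(\lambda)\big)\ge cN^{-2\epsilon}.$$
Since the $\sigma_i$ are independent, $I_N\ge\sum_iI(\sigma_i;\lambda)$. Pinsker's inequality now gives
$$I_N\ge cM\,\nu([1-\kappa,1])\,N^{-4\epsilon}\ge cN^{\frac{b-1}{2b}-4\epsilon}.$$
As $\epsilon$ is arbitrary, Theorem \ref{thm:jacobi} is proved. \qed

\appendix

\section{Proofs of the auxiliary lemmas}\label{sec:appendix}

\begin{proof}[Proof of Lemma \ref{lem:geometry}]
\begin{enumerate}
\item In an admissible domain the hyperbolic geodesic from $l$ to $1$ is $[l,1]$, by symmetry. By Koebe's theorem its length is at least
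\begin{align}\label{eq:koebe}
c\int_l^1\frac{dx}{\operatorname{dist}(x,\partial\Omega)}.
\end{align}
The hyperbolic distance between $-1$ and $1$ in $\El_r$ decreases continuously and strictly from $\infty$ to $0$ as $r$ runs over $(1,\infty)$. So for exactly one $r$ it equals the distance between $l$ and $1$ in $\Omega$. The Riemann mapping theorem then gives $\Psi_\Omega$. It is unique, because an automorphism with two fixed points is the identity. Uniqueness implies that it commutes with conjugation, and hence that it maps $[l,1]$ onto $[-1,1]$.

\item The function $h$ is lower semicontinuous, is real analytic off $[l,1]$, and tends to $0$ at infinity. It decreases strictly as $|\Im u|$ grows. On $\R\setminus[l,1]$ it decreases strictly as $u$ moves away from $[l,1]$. In both cases the corresponding derivative is nonzero off $[l,1]$. In particular $\hat D$ is compact.

If $[l,1]\subset D$, then $D$ meets $\R$ in an interval and retracts onto it along vertical segments. So $D$ is admissible. Its boundary $\{h=1\}$ avoids $[l,1]$, and is therefore an analytic Jordan curve. Schwarz reflection gives the extension of $\Psi_D^{-1}$.

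\item Let $x_0\in[l,1]$ satisfy $h(x_0)\le1$. The open $\epsilon$-neighborhood $\Omega_\epsilon$ of $\hat D$ also retracts vertically onto an interval, so it is admissible. For each $y>0$ we have $x_0+\ii y\notin\hat D$, and so $x_0+\ii y\notin\Omega_\epsilon$ for small $\epsilon$. Then \eqref{eq:koebe} is at least $c\int_l^1(|x-x_0|+y)^{-1}dx$, which tends to infinity as $y\downarrow0$. Hence $R(\Omega_\epsilon)\to1$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:remez}]
Suppose $\|f\|_{L^2(\varrho)}=1$ and $\epsilon\in(0,1)$. The density is at least some $c_\epsilon>0$ outside a set of length $\epsilon/2$. By Markov's inequality, $|f|\le C_\epsilon$ outside a set of length $\epsilon$. The Remez inequality \cite[Section 5.1]{BE} then gives $\|f\|_\infty\le C_\epsilon e^{5n\sqrt\epsilon}$. The second claim follows by expanding $f$ in Legendre polynomials, which gives $\|f\|_\infty^2\le\frac12(n+1)^2\int_{-1}^1f^2$.
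\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:path}]
Let $\xi^0,\xi^1$ be the two vectors, and put $\xi^\tau=(1-\tau)\xi^0+\tau\xi^1$ and $L=L_n(\varrho)$. Since both vectors are nondecreasing, the distribution function of $\mu_{\xi^\tau}$ lies between those of $\mu_{\xi^0}$ and $\mu_{\xi^1}$ at every point. So $\xi^\tau\in\mathcal T_a^m(\varrho)$, and for smooth $f$,
\begin{align}\label{eq:koksma}
\Big|\frac1m\sum_if(\xi_i^\tau)-\int f\,d\varrho\Big|\le m^{-a}\int_{-1}^1|f'|.
\end{align}

We correct this path by a small displacement. For $v\in\R^n$ with $|v|\le m^{-a/2}$ put
$$f_v=\sum_{k=1}^nv_kT_k,\qquad\Phi_j(\tau,v)=\frac1m\sum_iT_j\big(\xi_i^\tau+f_v'(\xi_i^\tau)\big),\quad1\le j\le n.$$
For small $\alpha$ we have $\|f_v'\|_\infty\le n^3|v|\le m^{-a/3}\le n^{-2}$. On $[-1-n^{-2},1+n^{-2}]$ the first three derivatives of $T_j$ are $O(n^6)$. So the first and second derivatives of $\Phi$ are at most $Cn^C$, with an absolute constant $C$.

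The matrix $\mathcal J_\tau=\partial_v\Phi(\tau,0)$ is symmetric. By \eqref{eq:cheb}, $\|f_v'\|_\infty\ge\|f_v-f_v(0)\|_\infty\ge|v|/\sqrt2$. So \eqref{eq:koksma} gives, for small $\alpha$ and large $m$,
$$\langle v,\mathcal J_\tau v\rangle=\frac1m\sum_if_v'(\xi_i^\tau)^2\ge\Big(\frac1{2L^2}-Cn^Cm^{-a}\Big)|v|^2\ge\frac{|v|^2}{4L^2}.$$
Put $y(\tau)=(1-\tau)\Phi(0,0)+\tau\Phi(1,0)$. By \eqref{eq:koksma}, $|\Phi(\tau,0)-y(\tau)|\le Cn^Cm^{-a}$. Consequently, for small $\alpha$, the map
$$v\mapsto v-\mathcal J_\tau^{-1}\big(\Phi(\tau,v)-y(\tau)\big)$$
is $\frac12$-Lipschitz on the ball $|v|\le m^{-a/2}$ and sends this ball into its interior. Its fixed point $v(\tau)$ satisfies $\Phi(\tau,v(\tau))=y(\tau)$ and $v(0)=v(1)=0$. By the implicit function theorem, $v(\tau)$ is smooth and $|\dot v|\le Cn^CL^2$. The path $\xi_i(\tau)=\xi_i^\tau+f_{v(\tau)}'(\xi_i^\tau)$ has the required properties.
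\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cover}]
Let $U$ and $V$ be functions of $\sigma$ with finitely many values, and let $|U|$ be the number of values of $U$. Suppose there are probability measures $P^v$ with $\E\,\TV(P_\sigma,P^V)\le\delta'$. We claim that
\begin{align}\label{eq:step}
I(\sigma;\lambda\,|\,V)\le I(\sigma;\lambda\,|\,U)+\log2+\delta'\log|U|.
\end{align}
Indeed, by maximal coupling there is a variable $\lambda'$ that has law $P^V$ given $\sigma$ and satisfies $\P(\lambda\ne\lambda')\le\delta'$. Since $I(U;\lambda'|V)=0$, we have $I(U;\lambda|V)\le I(U;\lambda|V,\lambda')$. Revealing whether $\lambda=\lambda'$ bounds the right side by $\log2+\delta'\log|U|$. The chain rule gives $I(\sigma;\lambda|V)\le I(U;\lambda|V)+I(\sigma;\lambda|U)$, and \eqref{eq:step} follows.

Let $V_1$ and $V_2$ be the indices of the centers nearest to $P_\sigma$ in minimal coverings of radii $\delta$ and $N^{-2}$. Let $\sigma^\sharp$ be $\sigma$ rounded up to the grid $N^{-1}\mathbb Z^M$. By data processing and the formula for the relative entropy of Gaussian laws,
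$$I(\sigma;\lambda\,|\,\sigma^\sharp)\le\E\,\KL(P_\sigma\|P_{\sigma^\sharp})\le CN\,\E|\sigma-\sigma^\sharp|^2\le C.$$
The vector $\sigma^\sharp$ takes at most $N^M$ values. Apply \eqref{eq:step} to $(U,V)=(\sigma^\sharp,V_2)$ with $\delta'=2N^{-2}$, and then to $(U,V)=(V_2,V_1)$ with $\delta'=2\delta$. Finally use $I_N\le\log\mathcal N(\delta)+I(\sigma;\lambda|V_1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:residual}]
The residual is holomorphic in $z$. So it suffices to bound $\E_\sigma|\mathcal R_\sigma(z)|$ uniformly on compact subsets of $\C_+$. Put $\bar m=\E_\sigma m_N$. The numbers $m_N$, $\bar m$ and $q_i$ lie in the convex set $\{q:\Im(zq)\ge0\}$. On this set $|1+\sigma_iq|\ge\Im z/|z|$. Hence $\phi_i(q)=\sigma_iq/(1+\sigma_iq)$ has bounded first and second derivatives there.

The gradient of $\Tr G$ with respect to $X$ is $-2\Sigma XG^2$. Its squared Hilbert--Schmidt norm is at most $4\Tr(Q|G|^4)\le CN$. So the Gaussian Poincar\'e inequality gives $\E_\sigma|m_N-\bar m|^2\le CN^{-2}$. As $g_i$ is independent of $G^{(i)}$, \eqref{eq:sm} gives
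$$\E_\sigma q_i=\bar m+O(1/N),\qquad\E_\sigma|q_i-\bar m|^2=O(1/N).$$
By Taylor's theorem, $\E_\sigma\phi_i(q_i)=\phi_i(\bar m)+O(1/N)$. Taking expectations in the first identity of \eqref{eq:sm}, we get $N(1+z\bar m)=\sum_i\phi_i(\bar m)+O(1)$. Thus $|\mathcal R_\sigma(z)|\le C+CN|m_N-\bar m|$, and the right side has bounded expectation.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BS} Z. D. Bai and J. W. Silverstein, CLT for linear spectral statistics of large-dimensional sample covariance matrices, {\it Ann. Probab.} {\bf 32}, 2004.

\bibitem{BST} A. Bakshi, A. V. Singh and X. Tan, Optimal spectrum estimation, arXiv:2609.30171, 2026.

\bibitem{BM} D. Banerjee and Z. Ma, Optimal signal detection in some spiked random matrix models: likelihood ratio tests and linear spectral statistics, {\it Ann. Statist.} {\bf 50}, 2022.

\bibitem{Bia} P. Biane, On the free convolution with a semi-circular distribution, {\it Indiana Univ. Math. J.} {\bf 46}, 1997.

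\bibitem{BE} P. Borwein and T. Erd\'elyi, {\it Polynomials and Polynomial Inequalities}, Springer, 1995.

\bibitem{Dob} E. Dobriban, Sharp detection in PCA under correlations: all eigenvalues matter, {\it Ann. Statist.} {\bf 45}, 2017.

\bibitem{ElK} N. El Karoui, Spectrum estimation for large dimensional covariance matrices using random matrix theory, {\it Ann. Statist.} {\bf 36}, 2008.

\bibitem{Ero} V. D. Erokhin, Best linear approximations of functions analytically continuable from a given continuum into a given region, {\it Russian Math. Surveys} {\bf 23}, 1968.

\bibitem{FOW} M. Fanizza, R. O'Donnell and C. Wadhwa, Spectrum estimation is almost as hard as tomography, arXiv:2607.29680, 2026.

\bibitem{GN} A. Guionnet and J. Novak, Asymptotics of unitary multimatrix models: the Schwinger--Dyson lattice and topological recursion, {\it J. Funct. Anal.} {\bf 268}, 2015.

\bibitem{GZ} A. Guionnet and O. Zeitouni, Large deviations asymptotics for spherical integrals, {\it J. Funct. Anal.} {\bf 188}, 2002.

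\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces, {\it Uspekhi Mat. Nauk} {\bf 14}, 1959.

\bibitem{KV} W. Kong and G. Valiant, Spectrum estimation from samples, {\it Ann. Statist.} {\bf 45}, 2017.

\bibitem{KLP} J. Kwak, J. O. Lee and J. Park, Extremal eigenvalues of sample covariance matrices with general population, {\it Bernoulli} {\bf 27}, 2021.

\bibitem{LW} O. Ledoit and M. Wolf, Spectrum estimation: a unified framework for covariance matrix estimation and PCA in large dimensions, {\it J. Multivariate Anal.} {\bf 139}, 2015.

\bibitem{LL} J. O. Lee and Y. Li, Central limit theorem for eigenvalue statistics of sample covariance matrix with random population, arXiv preprint, 2022.

\bibitem{MP} V. A. Marchenko and L. A. Pastur, Distribution of eigenvalues for some sets of random matrices, {\it Math. USSR Sb.} {\bf 1}, 1967.

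\bibitem{Mas} P. Massart, The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality, {\it Ann. Probab.} {\bf 18}, 1990.

\bibitem{Mes} X. Mestre, Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates, {\it IEEE Trans. Inform. Theory} {\bf 54}, 2008.

\bibitem{OMH} A. Onatski, M. J. Moreira and M. Hallin, Asymptotic power of sphericity tests for high-dimensional data, {\it Ann. Statist.} {\bf 41}, 2013.

\bibitem{SB} J. W. Silverstein and Z. D. Bai, On the empirical distribution of eigenvalues of a class of large dimensional random matrices, {\it J. Multivariate Anal.} {\bf 54}, 1995.

\bibitem{YB} Y. Yang and A. Barron, Information-theoretic determination of minimax rates of convergence, {\it Ann. Statist.} {\bf 27}, 1999.

\end{thebibliography}
\end{document}
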